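\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Sparsity in Shallow ReLU Networks\\ by Averaging Two Random Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide shallow ReLU network is a probability measure over neurons.
De Dios and Bruna showed that, for any homogeneous and effectively strictly
convex regulariser, every network of least cost that interpolates $n$ points in
$\R^d$ uses only $O(n)^{O(d)}$ neuron directions.

We give a proof that rests on a single identity. Draw two independent neurons
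from an optimal network, and replace the first by their midpoint if they have
the same sign and are active on the same datapoints. This preserves the
predictions, and it lowers the cost unless such pairs are almost surely
parallel. The argument covers the whole class of regularisers and gives the
explicit bound $4n^d$. It needs no centres of mass, no integral form of Jensen's
inequality and no duality.
\end{abstract}

\section{Introduction}

In the mean-field description of a network with one hidden layer, regularised
training is a convex problem over measures \cite{Bac17}. It is natural to ask
whether its solutions are networks of finite width. Representer theorems provide
\emph{some} solution with at most $n$ neurons, where $n$ is the number of
datapoints \cite{BCC19}. The main theorem of de Dios and Bruna
\cite[Theorem 4.2]{dDB20} says that, for the ReLU and a broad class of
regularisers, \emph{every} solution uses finitely many directions.

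For a network that is already finite, the mechanism is easy to see. Two neurons
with the same sign and the same active datapoints can be merged without changing
any prediction on the data, and merging is strictly cheaper unless they are
parallel. The difficulty is that a general measure need not have any atoms to
merge. Earlier proofs get around this with an auxiliary object, either a centre
of mass or a dual certificate. They must construct that object and then show
that the measure concentrates where it dictates.

In this note we apply the two-neuron argument directly to an arbitrary measure,
by choosing the two neurons at random. One symmetrisation identity,
equation~\eqref{eq:identity}, then shows both that the new network interpolates
and how much cost it saves. The regulariser enters only through its defining
inequality for two vectors, and the deepest tool is Fubini's theorem. The proof
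of Theorem~\ref{thm:main} relies on none of the works cited.

\paragraph{Related Work:}
The closest argument is the original one \cite{dDB20}. It divides parameter
space into closed cells, related to the sectors of \cite{MBG18}. It then shows
that the predictions of a measure on a cell depend only on its first moments
(Lemma 4.3), extends strict convexity to the output weight (Lemma 4.4), and
solves a moment-constrained problem on each cell, using Jensen's inequality and
a move halfway to the centre of mass (Lemma 4.5). We keep two of its ideas,
grouping neurons by activation pattern and moving them halfway. Moving towards
an independent sample is what lets \eqref{eq:identity} replace the three lemmas.

Del Grande, Brune and Carioni \cite{DBC26} give another proof for the
total-variation regulariser. They obtain a certificate from strong duality and
locate its extrema on the strata, of every codimension, of a hyperplane
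arrangement. Their method also yields stability results, which ours does not.
For finite networks with weight decay, grouping by sign and pattern underlies
the convex program of \cite{PE20}, and merging is used in \cite{WLP20} to
describe all optima. Liang, Jacobs and Mont\'ufar \cite{LJM26} bound the number
of directions in vanishing-noise limits of noisy SGD with weight decay, with a
bound about half of ours when both are expressed through the number of patterns.
The count of patterns is classical and due to Schl\"afli and Cover
\cite{Cov65}. Symmetrising over two independent copies is also a standard
device, familiar from binary collisions in kinetic theory \cite{Vil02}. Our
contribution is its use in this problem.

\section{Preliminaries}

\subsection{Networks as Measures}

Fix $n,d\ge1$ and arbitrary data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, and
put $z_i=(x_i,1)$. A \emph{neuron} is a pair
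$(c,\theta)\in\Theta=\R\times\R^{d+1}$, where $c$ is the output weight and
$\theta=(a,b)$ collects the input weights and the bias. Given a weight
$w:\R^{d+1}\to[0,\infty)$, the outputs and the cost of a neuron are
\[
  \phi_i(c,\theta)=c\,(z_i^\top\theta)_+ ,\qquad V(c,\theta)=|c|\,w(\theta).
\]
Write $\langle F,\mu\rangle=\int F\,d\mu$. We study the interpolation problem
\begin{equation}\label{eq:problem}
  \min_{\mu}\ \langle V,\mu\rangle
  \quad\text{subject to}\quad \langle\phi_i,\mu\rangle=y_i,\quad i=1,\dots,n,
\end{equation}
over Borel probability measures on $\Theta$ for which the $\phi_i$ are
integrable. Any solution has finite cost: feasibility puts $y$ in the linear
span of the vectors $((z_i^\top\theta)_+)_{i\le n}$, so some finitely supported
measure is feasible.

\subsection{Regularisation Weights}

A \emph{ray} is a set $\{tv:t\ge0\}$ with $v\neq0$. The weight $w$ is
\emph{$1$-homogeneous} if $w(t\theta)=tw(\theta)$ for all $t\ge0$. We use the
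class of weights of \cite[Definition 3.2]{dDB20}; the appendix comments on the
wording.

\begin{defn}\label{def:convex}
A $1$-homogeneous weight $w$ is \emph{effectively strictly convex} if it is
convex and the equality
$w(t\theta+(1-t)\theta')=tw(\theta)+(1-t)w(\theta')$, with $0<t<1$, holds only
when $\theta$ and $\theta'$ lie on a common ray.
\end{defn}

The Euclidean norm is the basic example. Taking $t=1/2$ gives
\begin{equation}\label{eq:triangle}
  w(\theta)+w(\theta')-w(\theta+\theta')\ge0,
  \quad\text{with equality only if $\theta,\theta'$ lie on a common ray.}
\end{equation}

\section{Every minimiser uses finitely many directions}

\begin{defn}\label{def:support}
A measure $\mu$ is \emph{effectively supported on $k$ points} if the support of
its restriction to $\{c\ne0\}$ lies in a union of at most $k$ half-planes
$\R\times R$, where each $R$ is a ray.
\end{defn}

This is \cite[Definition 4.1]{dDB20}, with one necessary convention made
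explicit: neurons with $c=0$ are not counted. Such neurons have no output and no
cost, so they can be placed anywhere. Indeed, given a solution, double every
$c$, halve the mass, and spread the other half over $\{0\}\times\R^{d+1}$; the
result is again a solution. For measures with $\mu(\{c=0\})=0$ the convention
changes nothing.

\begin{thm}\label{thm:main}
Let $w$ be $1$-homogeneous and effectively strictly convex. Then every solution
of \eqref{eq:problem} is effectively supported on $4n^d$ points.
\end{thm}

We first sort the neurons with $c\neq0$ into at most $4n^d$ types, and then show
that a solution uses one ray for each type.

\paragraph{Activation patterns:}
The \emph{pattern} of $\theta$ is $A(\theta)=\{i:z_i^\top\theta>0\}$, and the
\emph{type} of a neuron $(c,\theta)$ is the pair $(\sign c,A(\theta))$. We
include the classical count of patterns \cite{Cov65} with its usual proof.

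\begin{lemma}\label{lem:count}
There are at most $2n^d$ patterns.
\end{lemma}

\begin{proof}
Lowering the bias slightly keeps $A(\theta)$ and makes every $z_i^\top\theta$
nonzero. So it suffices to show that $n$ linear forms on a space of dimension
$d+1$ realise at most $2n^d$ sign vectors in $\{+,-\}^n$. This is clear if $n=1$
or $d=0$. Otherwise, suppose that a sign vector of the first $n-1$ forms extends
in both ways. The segment joining two witnesses crosses the kernel of the last
form, so that sign vector is also realised on this hyperplane. By induction on
$n$, the total is at most $2(n-1)^d+2(n-1)^{d-1}\le2n^d$.
\end{proof}

\paragraph{Averaging two independent neurons:}
We now compare a solution with a single competitor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be a solution. The map $(c,\theta)\mapsto(\sign c,|c|\theta)$
preserves $V$ and every $\phi_i$. When $c\ne0$ it also preserves the type and
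the direction of $\theta$. So we may assume that $c\in\{-1,0,1\}$.

Draw $(c,\theta)$ and $(c',\theta')$ independently from $\mu$. Let $S$ be the
event that they have the same type, so that $c=c'$ on $S$. Let $\bar\mu$ be the
law of $(c,\bar\theta)$, where
\[
  \bar\theta=\tfrac12(\theta+\theta')\ \text{ on }S,
  \qquad \bar\theta=\theta\ \text{ otherwise.}
\]
Let $F$ be any of $V,\phi_1,\dots,\phi_n$. It is $\bar\mu$-integrable, because
$|F(c,\bar\theta)|\le|F(c,\theta)|+|F(c',\theta')|$. Using first homogeneity,
and then the fact that exchanging the two samples preserves $S$, we get
\begin{equation}\label{eq:identity}
\begin{aligned}
  \langle F,\mu\rangle-\langle F,\bar\mu\rangle
  &=\E\Big[\mathbf 1_S\big(F(c,\theta)-\tfrac12F(c,\theta+\theta')\big)\Big]\\
  &=\tfrac12\,\E\Big[\mathbf 1_S
     \big(F(c,\theta)+F(c,\theta')-F(c,\theta+\theta')\big)\Big].
\end{aligned}
\end{equation}

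For $F=\phi_i$ the last integrand is zero, since on $S$ the numbers
$z_i^\top\theta$ and $z_i^\top\theta'$ are both positive or both nonpositive.
Hence $\bar\mu$ is feasible. For $F=V$ the left side is therefore at most zero,
while the last integrand is nonnegative by \eqref{eq:triangle}. So that
integrand vanishes almost surely, and \eqref{eq:triangle} gives:
\begin{equation}\label{eq:parallel}
  \text{almost surely on }S\cap\{c\ne0\},\quad
  \theta\text{ and }\theta'\text{ lie on a common ray.}
\end{equation}

Fix a type $\tau$ with nonzero sign. We claim that $\mu$-almost all neurons of
type $\tau$ have $\theta$ on one ray $R_\tau$. If almost all of them have
$\theta=0$, any ray will do. Otherwise, Fubini's theorem lets us fix a second
sample $(c',\theta')$ of type $\tau$, with $\theta'\ne0$, for which
\eqref{eq:parallel} holds for almost every first sample. Take $R_\tau$ to be the
ray through $\theta'$.

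By Lemma~\ref{lem:count} there are at most $4n^d$ such types. The union of the
half-planes $\R\times R_\tau$ is closed and carries all the mass of
$\{c\ne0\}$, which proves the theorem.
\end{proof}

\paragraph{Common directions, penalised losses and the sphere:}
The companion results of \cite[Section 4]{dDB20} follow by the reductions used
there, which we write out in the appendix.

\begin{cor}\label{cor:all}
Let $w$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] The rays $R_\tau$ can be chosen to be the same for all solutions of
\eqref{eq:problem}.
\item[(ii)] For any $L:\R^n\to\R$ and $\lambda>0$, every minimiser of
$L\big((\langle\phi_i,\mu\rangle)_{i\le n}\big)+\lambda\langle V,\mu\rangle$
is effectively supported on $4n^d$ points.
\item[(iii)] Every signed measure $\nu$ on $\mathbb S^d$ that minimises
$\|\nu\|_{\mathrm{TV}}$ subject to $\int(z_i^\top\theta)_+\,d\nu=y_i$ for all
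$i$ is supported on at most $4n^d$ points.
\end{enumerate}
\end{cor}

\paragraph{The label-noise weight:}
De Dios and Bruna also consider
$w(\theta)=\big(\frac1n\sum_i(z_i^\top\theta)_+^2\big)^{1/2}$, motivated by
\cite{BGVV19}. This weight is convex, but it vanishes on an open cone and so
does not satisfy Definition~\ref{def:convex} globally. Our proof finds $R_\tau$
using the equality case of \eqref{eq:triangle} only for pairs of type $\tau$. If
$\{z_i:i\in A\}$ spans $\R^{d+1}$, then $w$ agrees with an inner-product norm on
the convex cone of vectors with pattern $A$. Hence a solution still uses at most
one ray for each sign and each such pattern.

\section{Conclusions}

The sparsity theorem comes from two facts about a pair of neurons of the same
type: their outputs are additive, and their cost is strictly subadditive unless
they are parallel. Independent sampling carries both facts over to arbitrary
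measures in one step. The argument shows that there is one ray for each type,
but it does not say where that ray lies. For that question, and for stability
under perturbations of the labels, dual certificates remain the natural tool.

\begin{thebibliography}{BGVV19}

\bibitem[Bac17]{Bac17}
Francis Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
\newblock {\em Journal of Machine Learning Research}, 18(1):629--681, 2017.

\bibitem[BCC$^+$19]{BCC19}
Claire Boyer, Antonin Chambolle, Yohann De~Castro, Vincent Duval,
Fr\'ed\'eric de~Gournay, and Pierre Weiss.
\newblock On representer theorems and convex regularization.
\newblock {\em SIAM Journal on Optimization}, 29(2):1260--1281, 2019.

\bibitem[BGVV19]{BGVV19}
Guy Blanc, Neha Gupta, Gregory Valiant, and Paul Valiant.
\newblock Implicit regularization for deep neural networks driven by an
Ornstein--Uhlenbeck like process.
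\newblock arXiv:1904.09080, 2019.

\bibitem[Cov65]{Cov65}
Thomas~M. Cover.
\newblock Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition.
\newblock {\em IEEE Transactions on Electronic Computers}, EC-14(3):326--334,
1965.

\bibitem[DBC26]{DBC26}
Leonardo Del~Grande, Christoph Brune, and Marcello Carioni.
\newblock A dual certificate approach to sparsity in infinite-width shallow
neural networks.
\newblock arXiv:2603.17785, 2026.

\bibitem[dDB20]{dDB20}
Jaume de~Dios and Joan Bruna.
\newblock On sparsity in overparametrised shallow ReLU networks.
\newblock arXiv:2006.10225, 2020.

\bibitem[LJM26]{LJM26}
Shuang Liang, Tom Jacobs, and Guido Mont\'ufar.
\newblock Implicit bias of SGD in multivariate ReLU networks: Effective width
collapse.
\newblock arXiv:2607.03613, 2026.

\bibitem[MBG18]{MBG18}
Hartmut Maennel, Olivier Bousquet, and Sylvain Gelly.
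\newblock Gradient descent quantizes ReLU network features.
\newblock arXiv:1803.08367, 2018.

\bibitem[PE20]{PE20}
Mert Pilanci and Tolga Ergen.
\newblock Neural networks are convex regularizers: Exact polynomial-time convex
optimization formulations for two-layer networks.
\newblock In {\em International Conference on Machine Learning}, 2020.

\bibitem[Vil02]{Vil02}
C\'edric Villani.
\newblock A review of mathematical topics in collisional kinetic theory.
\newblock In {\em Handbook of Mathematical Fluid Dynamics}, volume~1.
North-Holland, 2002.

\bibitem[WLP20]{WLP20}
Yifei Wang, Jonathan Lacotte, and Mert Pilanci.
\newblock The hidden convex optimization landscape of two-layer ReLU neural
networks: An exact characterization of the optimal solutions.
\newblock arXiv:2006.05900, 2020.

\end{thebibliography}

\appendix

\section{Additional Proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

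\paragraph{Proof of Corollary~\ref{cor:all}.}
(i) Fix a type $\tau$ with nonzero sign, and let $B_\tau$ be the set of neurons
of that type with $\theta\ne0$. If no solution gives mass to $B_\tau$, choose
any ray. Otherwise take a solution $\mu$ that does, and let $R_\tau$ be its ray.
For any other solution $\mu'$, the measure $\frac12(\mu+\mu')$ is also a
solution, so it uses a single ray on $B_\tau$. Distinct rays meet only at the
origin, so this ray is $R_\tau$.

(ii) A minimiser $\mu$ solves \eqref{eq:problem} with the labels $y_i$ replaced
by its own predictions $\langle\phi_i,\mu\rangle$.

(iii) Take $w(\theta)=\|\theta\|$. A measure $\mu$ of finite cost determines a
signed measure on $\mathbb S^d$, namely the image of $c\|\theta\|\,d\mu$ on
$\{\theta\ne0\}$ under $(c,\theta)\mapsto\theta/\|\theta\|$. It has the same
predictions as $\mu$, and total variation at most $\langle V,\mu\rangle$. Now
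let $\nu\ne0$ be a minimiser, and put $M=\|\nu\|_{\mathrm{TV}}$. Draw $\theta$
from $|\nu|/M$ and set $c=M\frac{d\nu}{d|\nu|}(\theta)\in\{-M,M\}$. The law of
$(c,\theta)$ is feasible for \eqref{eq:problem} and has cost $M$, so it is a
solution by the preceding observation. Theorem~\ref{thm:main} applies, and each
ray meets the sphere once. \qed

\paragraph{On the wording of Definition~\ref{def:convex}.}
The definition in \cite{dDB20} states only the equality clause, with the
conclusion that the two parameters are proportional. Convexity is used in the
proofs there, and the proportionality factor is positive in Lemma 4.4 there, so
we have written both into the definition.

If negative factors are allowed, our proof gives a line for each type. A line is
two rays, so the theorem holds with $8n^d$ in place of $4n^d$.

Convexity follows from the equality clause whenever $w$ is continuous. Along a
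line that misses the origin, the clause says that the second divided difference
of $w$ at $t_1<t_2<t_3$ never vanishes. These triples form a connected set, so
$w$ is strictly convex or strictly concave on that line. The second case is
impossible because $w\ge0$. Convexity on lines through the origin follows by
continuity.

\end{document}
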